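# On the Range of Some Multivariate M-Functionals under Contamination

Claude

*Autonomous unpublished manuscript*

Running title: *Range of Multivariate M-Functionals*

ABSTRACT. We determine the values that certain M-functionals take on a contamination neighborhood of a distribution on $\mathbb R^q$, which need not be elliptical. For Tyler's M-functional of scatter about a given center, the attainable *inverse* scatter matrices, with their positive multiples, form a convex cone. For a data set this cone is described by one linear matrix inequality. Below the breakdown point, a single point mass produces the largest condition number, and every attainable vector of regression coefficients. In that range the extreme effect of $m$ added observations on a regression coefficient is the value of a semidefinite program. The influence function gives a non-asymptotic bound for the bias; in particular the breakdown point is at least $1/(1+\gamma)$, where $\gamma$ is the gross-error sensitivity of the log condition number. Computing the maximum bias over all directions is NP-hard. Convexity extends, after taking closures, to the symmetrized functional below its breakdown point. It also extends to the t M-functionals of location and scatter with $\nu\ge1$, provided their existence condition holds throughout the neighborhood. In the latter case every attainable location is attained under a point mass.

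Keywords and phrases: contamination neighborhood, influence function, least favorable contamination, maximum bias, M-functionals, precision matrix, semidefinite programming, symmetrization, t-distributions.

## 1 Introduction

For a distribution $P$ on $\mathbb R^q$, $q\ge2$, and $0<\epsilon<1$, let
$$\mathcal U(P,\epsilon):=\{(1-\epsilon)P+\epsilon H: H\text{ a distribution on }\mathbb R^q\}.$$
Dümbgen & Tyler (2005) studied three kinds of M-functionals on this neighborhood: the scatter functional of Tyler (1987), its symmetrized version due to Dümbgen (1998), and the multivariate t functionals with integer degrees of freedom. For general $P$ they found the values of $\epsilon$ for which these functionals stay bounded, and they described the contaminations that cause breakdown. We ask for the image of $\mathcal U(P,\epsilon)$ itself. Which values can contamination produce, and which contaminations are needed to produce them?

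Earlier work on the size of the bias concerns mainly elliptical $P$. Maronna & Yohai (1990) treated point-mass contamination there, and Adrover (1998) showed that Tyler's functional has minimax bias among the M-functionals of Maronna (1976). These results do not apply to an observed data set. Berrendero & Zamar (2001) obtained bias curves for regression with non-elliptical regressors. Ke & Avella Medina (2026) computed how many replacements move a univariate M-estimate by a given amount. For multiparameter estimates, such data-dependent questions are usually answered approximately through the influence function, as in Broderick, Giordano & Meager (2020). We know of no earlier exact description of the range of a multivariate M-functional of scatter at a general distribution.

Section 2 treats Tyler's functional. Its range is in general neither convex nor geodesically convex, but it becomes convex when the matrices are inverted. Below the breakdown point, any $r<q$ columns of an attainable matrix can be reproduced, up to scale, by a contamination with at most $r$ atoms. Together these facts give the exact set of regression coefficients that can be reached by adding $m$ points to a data set, for $m$ too small to cause breakdown. Convexity also turns the usual linear extrapolation of the bias from the influence function (cf. Hampel et al., 1986) into an inequality. On the other hand, the bias function of Dümbgen & Tyler, which maximizes over all directions, is NP-hard to compute.

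Section 3 shows that, below its breakdown point, the closure of the range of the symmetrized functional is a range of Tyler's functional. Section 4 treats the t functionals of location and scatter for real $\nu\ge1$, and monotone M-functionals of scatter, under explicit conditions on the weights and on the mass of subspaces. Throughout, contamination is added to the data. We do not determine the range when observations may also be deleted.

Several ingredients are known. That the fixed-point map preserves the order of matrices goes back to Tyler (1987) and Kent & Tyler (1988, 1991). The concavity behind Theorem 2 is that of the shorted operator; see Anderson & Trapp (1975). Soloveychik & Wiesel (2014) wrote Tyler's estimate itself as the solution of a semidefinite program. They used the reverse of our matrix inequality, which is convex in the scatter matrix rather than in its inverse. Our reduction to few atoms resembles balayage in potential theory and rank reduction in semidefinite programming (Pataki, 1998). Perturbation bounds for Tyler's equation under expansion conditions were proved by Franks & Moitra (2020) and Lau & Ramachandran (2025). Theorem 5 is of a related kind, but it has explicit constants and is exact to first order.

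All proofs are collected in the appendix.

## 2 Tyler's M-functional of scatter

Let $\mathbb M^+$ be the set of symmetric positive definite matrices of the relevant order. We write $\preceq$ for the Loewner order and $\lambda_1\ge\dots\ge\lambda_q$ for eigenvalues. Tyler's equation for $M\in\mathbb M^+$ is
$$M=T_Q(M):=q\,E_Q\frac{\boldsymbol x\boldsymbol x^\top}{\boldsymbol x^\top M^{-1}\boldsymbol x}.\tag{1}$$
In this section no distribution has an atom at the origin. This loses nothing under the usual convention of conditioning on $\boldsymbol x\ne0$. An atom of $H$ at the origin only lowers the effective $\epsilon$, and an atom of $P$ changes $\epsilon$ to $\epsilon/(1-(1-\epsilon)P\{0\})$.

Let $\mathcal V_r$ be the set of linear subspaces $V$ with $r\le\dim V<q$, and put
$$\beta_r(P):=\min_{V\in\mathcal V_r}\frac{[\dim(V)/q-P(V)]^+}{1-P(V)},\qquad\beta(P):=\beta_1(P),$$
with $0/0:=0$. We call $P$ smooth if it vanishes on $\mathcal V_1$; then $\beta_r(P)=r/q$. The following facts are contained in Propositions 1 and 2 and Theorem 3 of Dümbgen & Tyler (2005).

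**Proposition 1** *Suppose that*
$$P(V)<\dim(V)/q\quad\text{for all }V\in\mathcal V_1.\tag{2}$$

*(a) The equation $M=T_P(M)$ has a unique solution $\Sigma(P)$ with determinant one. It depends only on the distribution of the line through $\boldsymbol x$, and it is weakly continuous at $P$ as a function of that distribution.*

*(b) The breakdown point is $\beta(P)>0$. The maximum bias*
$$b(P,\epsilon):=\sup_{Q\in\mathcal U(P,\epsilon)}\max\big\{\lambda_1(\Sigma(P)^{-1}\Sigma(Q)),\ 1/\lambda_q(\Sigma(P)^{-1}\Sigma(Q))\big\}$$
*is finite for $\epsilon<\beta(P)$ and tends to infinity as $\epsilon\uparrow\beta(P)$.*

We also use the maximal condition number
$$\kappa(P,\epsilon):=\sup_{Q\in\mathcal U(P,\epsilon)}(\lambda_1/\lambda_q)\big(\Sigma(P)^{-1}\Sigma(Q)\big).$$
Our main objects are the sets
$$\mathcal R(P,\epsilon):=\{M\in\mathbb M^+:M=T_Q(M)\text{ for some }Q\in\mathcal U(P,\epsilon)\},$$
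$$\mathcal K(P,\epsilon):=\{M^{-1}:M\in\mathcal R(P,\epsilon)\}.$$
If $\epsilon<\beta(P)$, every $Q\in\mathcal U(P,\epsilon)$ satisfies (2), so $\mathcal R(P,\epsilon)$ consists of the positive multiples of the matrices $\Sigma(Q)$. Finally, let
$$D(M):=M-(1-\epsilon)T_P(M).$$

**Theorem 2** *Let $P$ and $\epsilon\in(0,1)$ be arbitrary.*

*(a) A matrix $M\in\mathbb M^+$ belongs to $\mathcal R(P,\epsilon)$ if, and only if, $D(M)\succeq0$. In that case the smallest number of atoms of a contamination producing $M$ is the rank of $D(M)$.*

*(b) $\mathcal K(P,\epsilon)$ is a convex cone, possibly empty. It consists of all $N\in\mathbb M^+$ with*
$$F(N):=N-(1-\epsilon)\,q\,E_P\frac{N\boldsymbol x\boldsymbol x^\top N}{\boldsymbol x^\top N\boldsymbol x}\ \succeq\ 0.$$

Thus the harmonic mean of two attainable scatter matrices is attainable. The arithmetic and geometric means need not be. To see this, let $q\ge3$, let $P$ be spherical, and put $M_j=I+te_je_j^\top$ with $t>0$. The matrix $M_j^{-1}T_P(M_j)$ is diagonal with trace $q$. Its $j$-th entry lies in $(0,1)$, and the others are equal, hence smaller than $q/(q-1)$. So $M_1,M_2\in\mathcal R(P,\epsilon)$ for some $\epsilon<1/q$. Both means of $M_1$ and $M_2$ have the form $M=I+t'(e_1e_1^\top+e_2e_2^\top)$ with $t'\to\infty$ as $t\to\infty$. The third diagonal entry of $M^{-1}T_P(M)$ tends to $q/(q-2)$, so $M\notin\mathcal R(P,1/q)$ for large $t$.

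A typical element of $\mathcal R(P,\epsilon)$ requires $q$ atoms. Fewer are needed if only part of the matrix matters.

**Theorem 3** *Let $1\le r<q$ and $\epsilon<\beta_r(P)$. For every $M\in\mathcal R(P,\epsilon)$ and every $A\in\mathbb R^{q\times r}$ of rank $r$ there is a matrix $M'\in\mathcal R(P,\epsilon)$, produced by a contamination with at most $r$ atoms, such that*
$$M'\preceq M\quad\text{and}\quad M'A=MA.$$

The number $r$ cannot be lowered. Indeed, for $M=\Sigma(P)$ any such $M'$ has $T_P(M')\preceq M$, so $A^\top D(M')A\succeq\epsilon A^\top MA$. The numbers $\beta_r(P)$ are those which Dümbgen & Tyler (2005) introduced for restricted breakdown points.

For $M\in\mathbb M^+$ and $N=M^{-1}$ let $\theta(M):=-(N_{21},\dots,N_{q1})^\top/N_{11}$. This is the vector of coefficients for regressing the first variable on the others.

**Corollary 4** *Let $\epsilon<\beta(P)$.*

*(a) The supremum $\kappa(P,\epsilon)$ is attained by a point mass $H$. If $P$ is smooth, every $H$ attaining it is concentrated on a line through the origin.*

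*(b) The set $\{\theta(\Sigma(Q)):Q\in\mathcal U(P,\epsilon)\}$ is compact and convex, and each of its points is attained by a point mass $H$.*

### 2.1 *Bounds from the influence function.*

Assume (2) and, by equivariance, that $\Sigma(P)=I$. With $\boldsymbol w:=\boldsymbol x/\|\boldsymbol x\|$ define a linear map on symmetric matrices by
$$\Phi(B):=q\,E_P\big[(\boldsymbol w^\top B\boldsymbol w)\,\boldsymbol w\boldsymbol w^\top\big].$$
We show in the appendix that $\mathrm{id}-\Phi$ has an inverse $G$ on the matrices with trace zero. The influence function of $\Sigma(\cdot)$ at a unit vector $z$ is
$$\mathrm{IF}(z):=G(qzz^\top-I),$$
and the gross-error sensitivity of the log condition number is
$$\gamma:=\max_{\|z\|=1}(\lambda_1-\lambda_q)(\mathrm{IF}(z)).$$

**Theorem 5** *Suppose that (2) holds and $\Sigma(P)=I$.*

*(a) For every $\epsilon\in(0,1)$ and $N\in\mathcal K(P,\epsilon)$ there is a distribution $H$ on the unit sphere such that*
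$$\frac{N-q^{-1}\operatorname{tr}(N)I}{\lambda_1(N)}=-\frac{\epsilon}{1-\epsilon}\int\mathrm{IF}\,dH.\tag{3}$$

*(b) The breakdown point is at least $1/(1+\gamma)$, and for $\epsilon<1/(1+\gamma)$,*
$$\kappa(P,\epsilon)\le\frac{1-\epsilon}{1-(1+\gamma)\epsilon}.$$

*(c) As $\epsilon\downarrow0$, $\kappa(P,\epsilon)=1+\gamma\epsilon+O(\epsilon^2)$.*

Since $\gamma\le\sqrt{2q(q-1)}\,\|G\|$, where $\|G\|$ is the largest eigenvalue of $G$, part (b) gives a bound that is easy to compute from data.

For spherical $P$ one has $\mathrm{IF}(z)=(q+2)(zz^\top-I/q)$ and $\gamma=q+2$. The lower bound for the breakdown point is then $1/(q+3)$, while the true value is $1/q$. Part (a) remains informative after breakdown. At spherical $P$, evaluating (3) at a leading eigenvector of $N$ gives
$$\frac{\operatorname{tr}(N)}{q\,\lambda_1(N)}\ \ge\ 1-\Big(1+\frac2q\Big)\frac{\epsilon}{1-\epsilon}.$$
So for small $\epsilon$ most eigenvalues of the precision matrix remain close to the largest one, even if $\epsilon$ far exceeds $1/q$.

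### 2.2 *Finite samples.*

Let $P_n$ be the empirical distribution of the nonzero columns $x_1,\dots,x_n$ of $X\in\mathbb R^{q\times n}$. Adding $m$ points corresponds to $\epsilon=m/(n+m)$. For data in general position, $\epsilon<\beta(P_n)$ means $m<(n-q)/(q-1)$.

**Corollary 6** *Let $\epsilon=m/(n+m)<\beta(P_n)$. Then $\mathcal K(P_n,\epsilon)$ is the set of nonzero symmetric solutions $N$ of*
$$\begin{pmatrix}\frac{n+m}{q}\,N&NX\\[2pt]X^\top N&\operatorname{diag}(x_1^\top Nx_1,\dots,x_n^\top Nx_n)\end{pmatrix}\succeq0.\tag{4}$$
*The regression vectors attainable by adding $m$ arbitrary points are exactly the vectors $-(N_{21},\dots,N_{q1})^\top$ with $N_{11}=1$ and $N$ satisfying (4). Each is attained by adding $m$ copies of one point.*

The largest and smallest attainable values of a coefficient are therefore the values of two semidefinite programs. Bisection over $m$ gives the exact number of added observations needed to reverse its sign, or shows that this cannot be done below the breakdown point.

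Maximizing over all directions at once is a different matter.

**Theorem 7** *The following problem is NP-hard. Given a data set with entries in $\{-1,0,1\}$ and rational numbers $\epsilon<\beta(P_n)$ and $t$, decide whether $b(P_n,\epsilon)>t$.*

## 3 The symmetrized scatter functional

Let $P$ be any nondegenerate distribution, and let $P\ominus P$ be the law of $\boldsymbol x-\boldsymbol y$ given $\boldsymbol x\ne\boldsymbol y$, for independent $\boldsymbol x,\boldsymbol y\sim P$. The symmetrized functional is $\Sigma_{\rm s}(P):=\Sigma(P\ominus P)$. Put
$$\delta(P):=\sum_xP\{x\}^2,\qquad\epsilon_o:=\frac{1-(1-\epsilon)^2}{1-(1-\epsilon)^2\delta(P)}.$$
By Theorem 6 of Dümbgen & Tyler (2005), $\epsilon$ is below the breakdown point of $\Sigma_{\rm s}$ exactly when $\epsilon_o<\beta(P\ominus P)$. Their proof uses that $Q\ominus Q$ lies in an $\epsilon_o$-neighborhood of $P\ominus P$. The next theorem shows that this inclusion loses nothing at any level below breakdown.

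**Theorem 8** *Suppose that $\epsilon_o<\beta(P\ominus P)$. Then the closure of $\{\Sigma_{\rm s}(Q):Q\in\mathcal U(P,\epsilon)\}$ equals*
$$\{M\in\mathcal R(P\ominus P,\epsilon_o):\det M=1\}.$$
*If $M$ in this set is produced by a contamination of $P\ominus P$ with atoms $z_1,\dots,z_r$, then it is the limit of matrices $\Sigma_{\rm s}((1-\epsilon)P+\epsilon H_t)$ with $H_t$ supported by the lines $\mathbb Rz_1,\dots,\mathbb Rz_r$.*

Hence the inverses of the matrices in this closure, with their positive multiples, form a convex cone. The maximal condition number of $\Sigma_{\rm s}$ equals $\kappa(P\ominus P,\epsilon_o)$, and Theorem 5 applies to it. By Corollary 4 it is approached by atomless contaminations that move to infinity along a single line. Contamination "coplanar at infinity", which Dümbgen & Tyler identified as the cause of breakdown, is thus least favorable for the condition number at every smaller $\epsilon$ too.

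## 4 The multivariate t M-functionals

Fix a real $\nu\ge1$. The t M-functional $(\mu_\nu(Q),\Sigma_\nu(Q))$ is the solution $(\mu,S)$ of
$$E_Q[u_\nu(s)(\boldsymbol x-\mu)]=0,\qquad E_Q[u_\nu(s)(\boldsymbol x-\mu)(\boldsymbol x-\mu)^\top]=S,\tag{5}$$
where $s=(\boldsymbol x-\mu)^\top S^{-1}(\boldsymbol x-\mu)$ and $u_\nu(s)=(\nu+q)/(\nu+s)$. There is a unique solution if $Q(L)<(\dim L+\nu)/(q+\nu)$ for all proper affine subspaces $L$; see Kent & Tyler (1991), Dudley, Sidenko & Wang (2009) and Proposition 10 of Dümbgen & Tyler (2005). We assume this for all $Q\in\mathcal U(P,\epsilon)$, that is,
$$(1-\epsilon)P(L)+\epsilon<\frac{\dim L+\nu}{q+\nu}\quad\text{for all proper affine subspaces }L.\tag{6}$$
If $P$ vanishes on hyperplanes, (6) says $\epsilon<\nu/(q+\nu)$.

Following Kent & Tyler (1991), put $\boldsymbol y:=(\boldsymbol x^\top,1)^\top$, $a:=e_{q+1}$ and
$$M(\mu,S):=\begin{pmatrix}S+\mu\mu^\top&\mu\\\mu^\top&1\end{pmatrix},\qquad M(\mu,S)^{-1}=\begin{pmatrix}S^{-1}&-S^{-1}\mu\\-\mu^\top S^{-1}&1+\mu^\top S^{-1}\mu\end{pmatrix}.$$
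Let $\mathcal K_\nu(P,\epsilon)$ be the set of positive multiples of the matrices $M(\mu_\nu(Q),\Sigma_\nu(Q))^{-1}$, $Q\in\mathcal U(P,\epsilon)$.

**Theorem 9** *Let $\nu\ge1$ and suppose that (6) holds.*

*(a) The closure of $\mathcal K_\nu(P,\epsilon)$ in $\mathbb M^+$ is a convex cone. It consists of all $N\in\mathbb M^+$ with*
$$F_\nu(N):=N-(1-\epsilon)(\nu+q)\,E_P\frac{N\boldsymbol y\boldsymbol y^\top N}{\boldsymbol y^\top N\boldsymbol y+(\nu-1)/(a^\top N^{-1}a)}\ \succeq\ 0.$$

*(b) Let $0\le r<q$ and let $B\in\mathbb R^{q\times r}$ have rank $r$. For every $Q\in\mathcal U(P,\epsilon)$ there is a $Q'=(1-\epsilon)P+\epsilon H'$, where $H'$ has at most $r+1$ atoms, such that*
$$\mu_\nu(Q')=\mu_\nu(Q),\qquad\Sigma_\nu(Q')\preceq\Sigma_\nu(Q),\qquad\Sigma_\nu(Q')B=\Sigma_\nu(Q)B.$$

With $r=0$, part (b) says that the effect of any contamination on the location vector can be reproduced exactly by one point mass. With $r=1$ it shows that two atoms suffice for the bias function of Dümbgen & Tyler, which combines the location bias with the extreme eigenvalues of $\Sigma_\nu(P)^{-1}\Sigma_\nu(Q)$.

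For a data set, part (a) again leads to linear matrix inequalities. In (4), replace $x_i$ by $y_i$ and $q$ by $\nu+q$, add $(\nu-1)\sigma$ to each entry on the diagonal of the lower block, and require $\sigma\ge0$ and $N\succeq\sigma aa^\top$.

### 4.1 *General monotone M-functionals of scatter.*

Let $u:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, and let $\psi(s):=su(s)$ be nondecreasing with $\psi(\infty)<\infty$. Atoms at the origin are now allowed. Let $\mathcal R_u(P,\epsilon)$ be the set of all $M\in\mathbb M^+$ such that
$$M=E_Q[u(\boldsymbol x^\top M^{-1}\boldsymbol x)\boldsymbol x\boldsymbol x^\top]\quad\text{for some }Q\in\mathcal U(P,\epsilon).$$

**Theorem 10** *(a) Let $1\le r<q$, and suppose that $(1-\epsilon)\psi(\infty)(1-P(V))>q-\dim V$ for all $V\in\mathcal V_r$. Then the conclusion of Theorem 3 holds for $\mathcal R_u(P,\epsilon)$.*

*(b) If $1/u$ and $\psi$ are concave, then $\{M^{-1}:M\in\mathcal R_u(P,\epsilon)\}$ is convex for all $P$ and $\epsilon$.*

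Both parts apply to the t weights with any $\nu>0$. Part (a) also applies to Huber's weights. Under its condition with $r=1$, point masses are least favorable for the largest eigenvalue, the smallest eigenvalue and the condition number.

## Appendix

The first two lemmas share a setting. Let $R$ be a distribution on $\mathbb R^p$. Let $\phi:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with $s\phi(s)$ bounded and converging to $c>0$ as $s\to\infty$. Put
$$T(M):=(1-\epsilon)E_R[\phi(\boldsymbol x^\top M^{-1}\boldsymbol x)\boldsymbol x\boldsymbol x^\top],$$
the integrand being zero at the origin. By dominated convergence $T$ is continuous on $\mathbb M^+$. Since $\phi$ is nonincreasing, $M'\preceq M$ implies $T(M')\preceq T(M)$.

**Lemma 11** *Suppose that $M_k\in\mathbb M^+$ and $T(M_k)\preceq M_k$, and that $M_k$ converges to a nonzero singular matrix with range $V$. Then $(1-\epsilon)c(1-R(V))\le p-\dim V$.*

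*Proof of Lemma 11.* Let $d=\dim V$, and let $\Pi_k$ be the spectral projection of $M_k$ for its $p-d$ smallest eigenvalues. These eigenvalues tend to zero, the others stay away from zero, and $\Pi_k$ converges to the projection onto $V^\perp$. Put $s_k(x)=x^\top M_k^{-1}x$ and $s_k'(x)=x^\top\Pi_kM_k^{-1}x$. For $x\notin V$ we have $s_k'(x)\to\infty$, while $s_k(x)-s_k'(x)$ is bounded. Multiply $T(M_k)\preceq M_k$ by the positive semidefinite matrix $\Pi_kM_k^{-1}$ and take traces. This gives
$$(1-\epsilon)E_R[\phi(s_k)s_k']\le p-d.$$
The integrand is nonnegative and tends to $c$ outside $V$, so Fatou's lemma applies. □

**Lemma 12** *Let $M\in\mathbb M^+$ satisfy $T(M)\preceq M$, and let $A\in\mathbb R^{p\times r}$ have rank $r\ge1$. Suppose that $(1-\epsilon)c(1-R(V))>p-\dim V$ for every proper subspace $V$ containing the columns of $MA$. Then there is an $M'\in\mathbb M^+$ with*
$$T(M')\preceq M'\preceq M,\qquad M'A=MA,\qquad\operatorname{rank}(M'-T(M'))\le r.$$

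*Proof of Lemma 12.* Let $\mathcal C$ be the set of $M'\in\mathbb M^+$ with the first two properties. It is bounded and contains $M$. The range of any limit of elements of $\mathcal C$ contains the columns of $MA$, so by Lemma 11 the limit is nonsingular. Hence $\mathcal C$ is compact. Choose $M'\in\mathcal C$ with minimal determinant, and put $D'=M'-T(M')$.

Suppose that $D'$ has rank greater than $r$. Then its range contains a vector $v\ne0$ with $A^\top v=0$. For small $t>0$ we have $tvv^\top\preceq D'$ and $M'':=M'-tvv^\top\in\mathbb M^+$. Moreover $M''A=MA$, and
$$T(M'')\preceq T(M')=M'-D'\preceq M''.$$
Thus $M''\in\mathcal C$ has a smaller determinant than $M'$, a contradiction. □

*Proof of Theorem 2.* For $Q=(1-\epsilon)P+\epsilon H$, equation (1) reads $D(M)=\epsilon T_H(M)$. So $D(M)\succeq0$ is necessary, and $H$ has at least $\operatorname{rank}D(M)$ support points.

Conversely, let $D(M)\succeq0$ have rank $k$. Since $\operatorname{tr}(M^{-1}T_P(M))=q$, we have $\operatorname{tr}(M^{-1}D(M))=\epsilon q$. Therefore
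$$M^{-1/2}D(M)M^{-1/2}=\epsilon q\sum_{j=1}^kh_jw_jw_j^\top$$
with orthonormal $w_j$ and positive $h_j$ summing to one. The distribution $H$ with mass $h_j$ at $M^{1/2}w_j$ satisfies $\epsilon T_H(M)=D(M)$. This proves (a).

For (b), note that $F(N)=ND(N^{-1})N$. For every vector $v$,
$$v^\top F(N)v=v^\top Nv-(1-\epsilon)q\,E_P\frac{(v^\top N\boldsymbol x)^2}{\boldsymbol x^\top N\boldsymbol x}.$$
The function $(l,h)\mapsto l^2/h$ is convex on $\mathbb R\times(0,\infty)$, and both its arguments here are linear in $N$. So $v^\top F(N)v$ is concave and positively homogeneous in $N$. The set on which all these functions are nonnegative is a convex cone. □

*Proof of Theorem 3.* The condition $\epsilon<\beta_r(P)$ gives $(1-\epsilon)q(1-P(V))>q-\dim V$ for all $V\in\mathcal V_r$. Apply Lemma 12 with $R=P$ and $\phi(s)=q/s$, and then Theorem 2.a. □

*Proof of Corollary 4.* By Proposition 1.b, condition numbers are bounded on $\mathcal R(P,\epsilon)$. By Theorem 2.a this set is closed in $\mathbb M^+$. Hence its sections $\{\det M=1\}$ and $\{(M^{-1})_{11}=1\}$ are compact.

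For (a), assume $\Sigma(P)=I$. Let $M$ maximize $\lambda_1/\lambda_q$ on $\mathcal R(P,\epsilon)$, and let $w$ be a leading eigenvector of $M$. Theorem 3 with $A=w$ gives a matrix $M'$, produced by a point mass, with $\lambda_1(M')=\lambda_1(M)$ and $\lambda_q(M')\le\lambda_q(M)$. So $M'$ is a maximizer too.

Now let $P$ be smooth, and suppose that $D(M)$ has rank at least two. Choose $v\ne0$ in its range with $v\perp w$, and put $M''=M-tvv^\top$ for small $t>0$. Then $x^\top(M'')^{-1}x>x^\top M^{-1}x$ unless $v^\top M^{-1}x=0$. By smoothness, $T_P(M)-T_P(M'')$ is positive definite. Hence so is
$$D(M'')=\big(D(M)-tvv^\top\big)+(1-\epsilon)\big(T_P(M)-T_P(M'')\big).$$
It follows that $M''+t'ww^\top\in\mathcal R(P,\epsilon)$ for small $t'>0$. This matrix has a larger condition number than $M$, which is impossible. So $T_H(M)=D(M)/\epsilon$ has rank one, and $H$ is concentrated on a line.

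The set in (b) is a linear image of the compact convex set $\{N\in\mathcal K(P,\epsilon):N_{11}=1\}$. Given $M\in\mathcal R(P,\epsilon)$, apply Theorem 3 with $A=M^{-1}e_1$. Then $M'M^{-1}e_1=e_1$, so $(M')^{-1}e_1=M^{-1}e_1$ and $\theta(M')=\theta(M)$. □

*Proof of Theorem 5.* We use the inner product $\langle B,C\rangle=\operatorname{tr}(BC)$ with norm $\|\cdot\|_F$. Recall that $qE\boldsymbol w\boldsymbol w^\top=I$. The map $\Phi$ is self-adjoint and positive semidefinite, and $\Phi(I)=I$. So it preserves traces. Moreover,
$$\langle B,B-\Phi(B)\rangle=q\,E\big\|B\boldsymbol w-(\boldsymbol w^\top B\boldsymbol w)\boldsymbol w\big\|^2\ge0.$$
Equality means that $P$ is concentrated on the eigenspaces of $B$. By (2), $B$ is then a multiple of $I$. Hence $G$ exists and is positive definite.

For (a), let $N\in\mathcal K(P,\epsilon)$ and $h=\boldsymbol w^\top N\boldsymbol w$. Expanding $(N\boldsymbol w-h\boldsymbol w)(N\boldsymbol w-h\boldsymbol w)^\top/h\succeq0$ and taking expectations gives
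$$q\,E\frac{N\boldsymbol w\boldsymbol w^\top N}{\boldsymbol w^\top N\boldsymbol w}\succeq2N-\Phi(N).$$
By Theorem 2.b the left side is at most $N/(1-\epsilon)$. With $\eta=\epsilon/(1-\epsilon)$ we obtain
$$N-\Phi(N)\preceq\eta N\preceq\eta\lambda_1(N)I.$$
Thus $\eta\lambda_1(N)I-(N-\Phi(N))$ is positive semidefinite with trace $\eta\lambda_1(N)q$. It can therefore be written as $\eta\lambda_1(N)\int qzz^\top H(dz)$ for a distribution $H$ on the unit sphere. In other words,
$$N-\Phi(N)=-\eta\lambda_1(N)\int(qzz^\top-I)\,H(dz).$$
Applying $G$ yields (3).

Since $\lambda_1-\lambda_q$ is a seminorm that vanishes at $I$, (3) implies $1-\lambda_q(N)/\lambda_1(N)\le\eta\gamma$. This is the bound in (b). It also shows that condition numbers are bounded on $\mathcal R(P,\epsilon)$ whenever $\epsilon<1/(1+\gamma)$. By Proposition 1.b, this forces $\beta(P)\ge1/(1+\gamma)$.

For (c) we need a matching lower bound. Fix a unit vector $z$, and let $B$ be the trace-zero solution of $B-(1-\epsilon)\Phi(B)=\epsilon(qzz^\top-I)$. Diagonalizing $\Phi$ shows that
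$$\|B-\epsilon\,\mathrm{IF}(z)\|_F\le q\|G\|^2\epsilon^2.\tag{7}$$
For small $\epsilon$ the matrix $M=I+B$ is positive definite. The inequality $1/(\boldsymbol w^\top M^{-1}\boldsymbol w)\le\boldsymbol w^\top M\boldsymbol w$ gives $T_P(M)\preceq\Phi(M)$. Hence $D(M)\succeq\epsilon qzz^\top$, and $M\in\mathcal R(P,\epsilon)$. Now choose $z$ attaining $\gamma$. □

*Proof of Corollary 6.* For $N\in\mathbb M^+$, the Schur complement of the lower block in (4) is $(n+m)F(N)/q$. So (4) is equivalent to $N\in\mathcal K(P_n,\epsilon)$.

Any solution $N$ of (4) is positive semidefinite. By linearity of (4), $N+t\Sigma(P_n)^{-1}\in\mathcal K(P_n,\epsilon)$ for all $t>0$. These matrices have bounded condition numbers, so $N$ is zero or positive definite. The remaining statements follow from Corollary 4.b, since a point mass with weight $m/(n+m)$ consists of $m$ copies of one point. □

*Proof of Theorem 7.* All constants in $O(\cdot)$ are absolute, and $q$ is large.

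We first expand $b(P,\epsilon)$ when $\Sigma(P)=I$, $\|G\|\le2$ and $q\epsilon$ is small. Let $\gamma_1$ be the maximum over $z$ of the spectral norm of $\mathrm{IF}(z)$, so $\gamma_1\le2q$. For a unit vector $z$ write $Z_z=zz^\top-I/q$. Then $v^\top\mathrm{IF}(z)v=q\langle Z_v,GZ_z\rangle$ for unit $v$, and the Cauchy-Schwarz inequality for $G$ gives
$$\gamma_1=q\max_{\|z\|=1}\langle Z_z,GZ_z\rangle.$$
By (3), every $N\in\mathcal K(P,\epsilon)$ has $\operatorname{tr}(N)/(q\lambda_1(N))=1+O(q\epsilon)$. So $N$ is proportional to $I+C$, where $\operatorname{tr}C=0$ and $C$ has spectral norm at most $\epsilon\gamma_1+O(q^2\epsilon^2)$. For such a matrix $\det(I+C)^{1/q}=1+O(q^2\epsilon^2)$. This gives an upper bound for $b(P,\epsilon)$, and the matrices $I+B$ from (7) give a lower bound. Together,
$$b(P,\epsilon)=1+\epsilon\gamma_1+O(q^2\epsilon^2).\tag{8}$$

It is NP-hard to compute the clique number $\omega$ of a regular graph; take complements of cubic graphs and see Alimonti & Kann (2000). Let such a graph have $q$ vertices, degree $k$ and adjacency matrix $J$. We use three uniform distributions:

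- $P_1$ on the vectors $e_1,\dots,e_q$;
- $P_2$ on a multiset of vectors in $\{-1,1\}^q$ whose coordinates are uniform and 4-wise independent, which can be constructed in polynomial time (Alon, Babai & Itai, 1986);
- $P_3$ on the vectors $e_i\pm e_j$, where $\{i,j\}$ is an edge and $i<j$.

Each satisfies $qE\boldsymbol w\boldsymbol w^\top=I$. For a unit vector $z$ put $y=(z_1^2,\dots,z_q^2)^\top$. The values of $f(z):=qE(\boldsymbol w^\top z)^4$ under the three distributions are
$$\|y\|^2,\qquad\frac{3-2\|y\|^2}{q},\qquad\frac{\|y\|^2}2+\frac{3\,y^\top Jy}{2k}.$$
For $P_0=(2P_1+qP_2)/(q+2)$ we get $f\equiv3/(q+2)$, as for a spherical distribution. So its map $\Phi_0$ is multiplication by $2/(q+2)$ on trace-zero matrices. For $P_*=(4P_3+qP_2)/(q+4)$, with map $\Phi_*$, we get
$$f(z)=\frac{3+6\,y^\top Jy/k}{q+4}.$$

Let $P=(1-\tau)P_0+\tau P_*$ with $\tau=q^{-5}$. This is the empirical distribution of polynomially many points. On trace-zero matrices its map $\Phi$ has norm at most $2/(q+2)+\tau\le1/2$. Thus $\|G\|\le2$. Condition (2) holds as well. For if $P(V)\ge\dim(V)/q$, then $qE\boldsymbol w\boldsymbol w^\top=I$ forces $\boldsymbol w\in V\cup V^\perp$ almost surely, and $\Phi$ would fix the projection onto $V$.

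With $g=(q+2)/q$ we have $G=g\,\mathrm{id}+g^2\tau(\Phi_*-\Phi_0)+O(\tau^2)$. For each of our distributions, $\langle Z_z,\Phi(Z_z)\rangle=f(z)-1/q$. By the theorem of Motzkin & Straus (1965), the maximum of $y^\top Jy$ over the simplex is $1-1/\omega$. Hence
$$\gamma_1=g(q-1)+qg^2\tau\Big(\frac{3+6(1-1/\omega)/k}{q+4}-\frac3{q+2}\Big)+O(q^{-9}).$$
The main terms for different values of $\omega$ differ by at least $\tau q^{-3}=q^{-8}$. Take $\epsilon=q^{-11}$. Since $\gamma\le4q$, Theorem 5.b gives $\epsilon<\beta(P)$. By (8), $(b(P,\epsilon)-1)/\epsilon=\gamma_1+O(q^{-9})$. So one comparison of $b(P,\epsilon)$ with an explicit rational number decides whether $\omega$ exceeds a given integer. □

*Proof of Theorem 8.* Let $Q\in\mathcal U(P,\epsilon)$. Before normalization, the law of a nonzero difference under $Q$ is $(1-\epsilon)^2(1-\delta(P))\,P\ominus P$ plus a measure of mass at most $1-(1-\epsilon)^2$. Hence $Q\ominus Q\in\mathcal U(P\ominus P,\epsilon_o)$. The set displayed in the theorem is compact, so it contains the closure in question.

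Conversely, let $M$ belong to that set. By Theorem 2.a, $M=\Sigma(R)$ for some
$$R=(1-\epsilon_o)\,P\ominus P+\epsilon_o\sum_{j=1}^rh_j\delta_{z_j},$$
where $\delta_z$ is the point mass at $z$. Define $c_0=1-\epsilon$ and $c_j=\big(c_{j-1}^2+h_j(1-c_0^2)\big)^{1/2}$, so that $c_r=1$. With $\xi$ uniform on $[1,2]$ let
$$Q_t=c_0P+\sum_{j=1}^r(c_j-c_{j-1})\,\mathcal L(t^j\xi z_j)\ \in\ \mathcal U(P,\epsilon).$$
Label the components of this mixture $0,1,\dots,r$, and draw two independent points from it. The larger of their labels equals $j\ge1$ with probability $c_j^2-c_{j-1}^2=h_j(1-(1-\epsilon)^2)$. In that case their difference is almost surely nonzero, and the line through it converges to $\mathbb Rz_j$ as $t\to\infty$. So the distribution of lines under $Q_t\ominus Q_t$ converges to that under $R$. Proposition 1.a gives $\Sigma_{\rm s}(Q_t)\to M$. □

*Proof of Theorem 9.* For $M\in\mathbb M^+$ of order $q+1$ define
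$$T^\nu_Q(M):=(\nu+q)\,E_Q\frac{\boldsymbol y\boldsymbol y^\top}{\boldsymbol y^\top M^{-1}\boldsymbol y+(\nu-1)/(a^\top Ma)},\qquad D_\nu(M):=M-(1-\epsilon)T_P^\nu(M).$$
Both maps are positively homogeneous, and $F_\nu(N)=ND_\nu(N^{-1})N$. The matrices with $a^\top Ma=1$ are exactly those of the form $M(\mu,S)$, and for them the denominator equals $\nu+s$.

Equations (5) imply $E_Q[u_\nu(s)s]=q$. Since $(\nu+s)u_\nu(s)=\nu+q$, they also imply $E_Qu_\nu(s)=1$. Hence they are equivalent to $M=T_Q^\nu(M)$ for $M=M(\mu,S)$.

We claim that $M=M(\mu,S)$ is attained on $\mathcal U(P,\epsilon)$ if, and only if, $D:=D_\nu(M)$ satisfies $D\succeq0$ and $a^\top Da>0$, and that $\operatorname{rank}D$ atoms then suffice. Necessity is clear from $D=\epsilon T_H^\nu(M)$.

For sufficiency write $D=WW^\top$, where $W$ has $k=\operatorname{rank}D$ columns. Since $W^\top a\ne0$, we may multiply $W$ on the right by an orthogonal matrix so that no entry of $W^\top a$ vanishes. Then $D=\sum_{j=1}^kc_jy_jy_j^\top$ with $c_j>0$ and $y_j=(x_j^\top,1)^\top$. Consider the linear functional
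$$\ell(C)=\operatorname{tr}(M^{-1}C)+(\nu-1)\,a^\top Ca.$$
It satisfies $\ell(\boldsymbol y\boldsymbol y^\top)=\nu+s$ and $\ell(M)=\ell(T_P^\nu(M))=\nu+q$. So $\ell(D)=\epsilon(\nu+q)$, and the numbers $h_j=c_j\ell(y_jy_j^\top)/(\epsilon(\nu+q))$ sum to one. The distribution $H$ with mass $h_j$ at $x_j$ satisfies $\epsilon T_H^\nu(M)=D$. This proves the claim.

For (a), note that $1/(a^\top N^{-1}a)=\min\{v^\top Nv:a^\top v=1\}$ is concave in $N$. As $\nu\ge1$, the denominator in $F_\nu$ is concave and positive. The function $l^2/h$ is convex and nonincreasing in $h$, so $F_\nu$ is concave in the Loewner order. Therefore $\{F_\nu\succeq0\}$ is a convex cone. It is closed in $\mathbb M^+$ and contains $\mathcal K_\nu(P,\epsilon)$.

Let $N_0=M(\mu_\nu(P),\Sigma_\nu(P))^{-1}$, so that $F_\nu(N_0)=\epsilon N_0$. If $F_\nu(N)\succeq0$, then concavity and homogeneity give $F_\nu(N+tN_0)\succeq t\epsilon N_0$ for $t>0$. By the claim, $N+tN_0\in\mathcal K_\nu(P,\epsilon)$. Letting $t\downarrow0$ proves (a).

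For (b), apply Lemma 12 with $p=q+1$, $R=\mathcal L_P(\boldsymbol y)$, $\phi(s)=(\nu+q)/(\nu-1+s)$, and
$$M=M(\mu_\nu(Q),\Sigma_\nu(Q)),\qquad A=\begin{pmatrix}B&0\\0&1\end{pmatrix}.$$
On matrices with $a^\top M'a=1$, the map $T$ of the lemma equals $(1-\epsilon)T_P^\nu$. A proper subspace $V$ containing $Ma$ determines the affine subspace $L=\{x:(x^\top,1)^\top\in V\}$, with $\dim L=\dim V-1$ and $R(V)=P(L)$. So the hypothesis of the lemma follows from (6).

The resulting $M'$ satisfies $M'a=Ma$. Hence $M'=M(\mu_\nu(Q),S')$, with $S'\preceq\Sigma_\nu(Q)$ and $S'B=\Sigma_\nu(Q)B$. Since $T(M')\preceq T(M)$, we have $a^\top D_\nu(M')a\ge a^\top D_\nu(M)a>0$. The claim now provides $H'$ with at most $r+1$ atoms. □

*Proof of Theorem 10.* Use the map $T$ of Lemma 12 with $R=P$ and $\phi=u$. Put $D_u(M)=M-T(M)$ and
$$\rho(M):=\operatorname{tr}(M^{-1}D_u(M))=q-(1-\epsilon)E_P\psi(\boldsymbol x^\top M^{-1}\boldsymbol x).$$
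The image $\Psi$ of $\psi$ is $[0,\psi(\infty))$ or $[0,\psi(\infty)]$. We claim that $M\in\mathcal R_u(P,\epsilon)$ if, and only if, $D_u(M)\succeq0$ and $\rho(M)/\epsilon\in\Psi$.

Necessity holds because $\rho(M)/\epsilon$ is an average of values of $\psi$. For sufficiency, let $\rho(M)=\epsilon\psi(s)$. If $D_u(M)=0$, take $H=\delta_0$. Otherwise write $M^{-1/2}D_u(M)M^{-1/2}=\rho(M)\sum_jh_jw_jw_j^\top$ as in the proof of Theorem 2, and let $H$ have mass $h_j$ at $\sqrt s\,M^{1/2}w_j$. In both cases $H$ has at most $\max\{1,\operatorname{rank}D_u(M)\}$ atoms.

For (a), take $M'$ from Lemma 12. Since $M'\preceq M$ and $\psi$ is nondecreasing, $0\le\rho(M')\le\rho(M)$. So the claim applies to $M'$.

For (b), put $N=M^{-1}$. For every vector $v$,
$$v^\top ND_u(M)Nv=v^\top Nv-(1-\epsilon)E_P\frac{(v^\top N\boldsymbol x)^2}{(1/u)(\boldsymbol x^\top N\boldsymbol x)}$$
is concave in $N$, because $1/u$ is concave and positive. Where $D_u(M)\succeq0$ we have $\rho(M)\ge0$, so the second condition of the claim is only an upper bound on $\rho(M)$. Since $\psi$ is concave, $\rho(N^{-1})$ is convex in $N$. The two conditions therefore define a convex set. □
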